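# A Short Proof of the Two-Type Regret Bound for Departing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In departing bandits, a bad recommendation costs the recommender both the current reward and the rest of the session. For two hidden user types and two categories, Ben-Porat, Cohen, Leqi, Lipton and Mansour (2022) proved that a UCB algorithm over threshold policies has regret $O(\sqrt T\ln T)$ on $T$ users. Most of their proof shows that some optimal policy switches category at most once, using separate arguments for three kinds of click-probability matrix. We replace these arguments by one inequality: every policy is weakly dominated by a lottery between a threshold policy and the policy obtained by deleting one of its recommendations. Together with a standard confidence-bound calculation, which we include, this gives a self-contained proof of their theorem for the same algorithm, parameters and instances.

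## 1 Introduction

A recommender system that misjudges a user may not get a second chance. The *departing bandits* model of Ben-Porat et al. (2022) captures this risk. Think of a music service that offers jazz and rock to anonymous listeners of two types. A listener stays while she likes what she hears, and each song she likes is evidence about her type. The best plan may therefore open with one genre and later move to the other. The service must learn such a plan from a stream of listeners.

The main theorem of Ben-Porat et al. is that this can be done with regret $O(\sqrt T\ln T)$. The difficulty lies in planning. There are exponentially many ways to choose the first $H$ recommendations, and the learner can afford to try only a few. It therefore needs to know that *threshold policies*, which switch category at most once, are enough.

We prove this in a few lines. Let Category 1 and Type $x$ have the largest click probability, and let $y$ be the other type. When a policy is about to recommend Category 1 for the first time, toss a coin. On heads, skip that recommendation and carry on. On tails, recommend Category 1 forever. Bias the coin so that Type $y$ is indifferent to the change. Then Type $x$ can only gain, and it follows that no policy beats the best threshold policy.

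Section 2 recalls the model and illustrates the coin toss. Section 3 states the learning algorithm and its guarantee for any finite set of policies. Section 4 contains the new argument and deduces the main theorem. Appendix A, which the main theorem does not need, recovers the original case-by-case description of the optimal policy. Appendix B proves the guarantee of Section 3.

### 1.1 Related Work

The model, the theorem, and the plan of running UCB on $O(\ln T)$ threshold policies are due to Ben-Porat et al. (2022). Theirs is the only earlier proof we know of. It passes to a partially observable MDP and then distinguishes three matrix structures. A dominant row is handled by a termwise comparison. A dominant column requires a switching condition and a proof that the condition persists. A dominant diagonal requires a finite-horizon exchange argument with several subcases. Our Lemma 3 replaces all three arguments, and needs neither belief updates nor backward induction.

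Keinan and Ben-Porat (2025a, 2025b) study planning with many types and categories. Under separation assumptions, they show that optimal policies are eventually constant, which does not limit them to one switch. We follow them in treating a policy as a sequence and computing its value by summing tail probabilities.

Bandits that end at the first failure go back to Berry and Viscusi (1981) and Berry and Fristedt (1983). The latter show that staying with one arm is optimal when the arms are independent and the discount sequence is superregular. Our conclusion has a similar flavor, but here the hidden type makes the arms dependent, and a switch can be necessary.

The learning algorithm is UCB-Hybrid of Jia, Shi and Shen (2021), whose regret theorem the original proof invokes. We analyze it directly and claim no novelty for that part. It combines the optimism argument of Auer, Cesa-Bianchi and Fischer (2002), in the form presented by Slivkins (2019), with the usual Taylor bound on a moment generating function, which Ben-Porat et al. also use.

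## 2 Departing Bandits

There are two types $x,y$ and two categories $1,2$. Users $t=1,\dots,T$ arrive one after another and are independent, with $T\ge2$. Each has a hidden type $\theta$ drawn from a prior $(q_x,q_y)$. When offered category $a$, she clicks with probability $P_{a,\theta}\in(0,1)$. A click earns reward 1 and the session continues. The first no-click ends the session.

The learner knows $T$ and a constant $\epsilon\in(0,1)$ with $P_{a,\theta}\le1-\epsilon$ for all $a,\theta$. It knows neither $P$ nor $q$. We put $\lambda=\ln\frac1{1-\epsilon}$.

A user who is still present has clicked on everything so far. A deterministic policy is therefore a sequence $\pi=a_1a_2\cdots$ of categories. Randomized policies are mixtures of such sequences and do no better. Juxtaposition denotes concatenation, and an exponent on a category denotes repetition. Thus $2^h1^\infty$ offers Category 2 for $h$ iterations and Category 1 afterwards.

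The *return* $V^\pi$ is the number of clicks in a session. It satisfies

$$
\Pr[V^\pi\ge n\mid\theta]=\prod_{j=1}^nP_{a_j,\theta}\le e^{-\lambda n}.\tag{1}
$$

Summing over $n$ gives the expected return from each type and overall:

$$
v_\theta(\pi)=\sum_{n\ge1}\prod_{j=1}^nP_{a_j,\theta},\qquad v(\pi)=q_xv_x(\pi)+q_yv_y(\pi).\tag{2}
$$

We use two consequences of (2). First, $v_\theta(a\pi)=P_{a,\theta}(1+v_\theta(\pi))$, so

$$
v_\theta(a\pi)-v_\theta(a\pi')=P_{a,\theta}\,\bigl(v_\theta(\pi)-v_\theta(\pi')\bigr).\tag{3}
$$

Second, if $\pi$ and $\pi'$ agree in their first $H\ge0$ entries, then

$$
|v(\pi)-v(\pi')|\le\sum_{n>H}e^{-\lambda n}\le e^{-\lambda H}/\lambda.\tag{4}
$$

Let $v^*=\sup_\pi v(\pi)$, which is finite. If the learner uses policy $\pi_t$ for user $t$, its *regret* is

$$
R_T=Tv^*-\sum_{t=1}^TV^{\pi_t}.
$$

### 2.1 Example

Consider the following instance.

| | Type $x$ | Type $y$ |
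|---|---|---|
| Category 1 | $3/4$ | $1/4$ |
| Category 2 | $2/3$ | $1/2$ |
| Prior | $2/5$ | $3/5$ |

The pair $(v_x,v_y)$ equals $(3,\frac13)$ for $1^\infty$ and $(2,1)$ for $2^\infty$. Both policies have expected return $7/5$. Offering Category 2 twice and then Category 1 forever yields $133/90>7/5$, so switching helps.

Now consider the opposite switch, $1\,2^\infty$, whose pair is $(\frac94,\frac12)$. Delete its first recommendation with probability $1/4$, and use $1^\infty$ otherwise. The pair becomes

$$
\tfrac14\,(2,1)+\tfrac34\,(3,\tfrac13)=(\tfrac{11}4,\tfrac12).
$$

Type $y$ is unaffected and Type $x$ gains. Lemma 3 is the general form of this calculation.

## 3 UCB Policy for Returns with Geometric Tails

We use the parameters of Ben-Porat et al., namely $\tilde\tau=8e/\lambda$ and $\eta=1$. Their confidence radius after $n$ samples is then $8\tilde\tau\ln T/n$ if $n<8\ln T$, and $\tilde\tau\sqrt{8\ln T/n}$ otherwise. In one formula, it is

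$$
\rho_n=\tilde\tau\max\{u_n,u_n^2\},\qquad u_n=\sqrt{8\ln T/n}.
$$

> **Algorithm 1 (UCB-Hybrid on a finite policy set $\Pi$).** A policy that has not been tried has index $+\infty$. A policy that has been tried $n\ge1$ times has index equal to its average observed return plus $\rho_n$. For each user, run a policy in $\Pi$ of largest index, breaking ties arbitrarily.

The tail bound (1) holds for every policy and every type. It alone implies that these radii are valid.

**Lemma 1.** *For any policy $\pi$, the average $\bar V_n$ of $n$ independent copies of $V^\pi$ satisfies*

$$
\Pr\bigl[|\bar V_n-v(\pi)|>\rho_n\bigr]\le2T^{-8}.
$$

The usual optimism argument then gives the following guarantee.

**Theorem 2.** *For every finite nonempty set $\Pi$ of policies, Algorithm 1 satisfies*

$$
T\max_{\pi\in\Pi}v(\pi)-\mathbb E\sum_{t=1}^TV^{\pi_t}\le17\tilde\tau\sqrt{|\Pi|\,T\ln T}.
$$

Both proofs are in Appendix B. It remains to find a small set $\Pi$ that contains a nearly optimal policy.

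## 4 Two User Types and Two Categories

### 4.1 Characterizing the Optimal Policy

For the analysis, name the types and categories so that $P_{1,x}$ is a largest entry of $P$. Put $c=P_{1,y}\in(0,1)$.

**Lemma 3 (Deletion).** *For every integer $h\ge0$ and every policy $\sigma$,*

$$
v(2^h1\sigma)\le c\,v(2^h\sigma)+(1-c)\,v(2^h1^\infty).
$$

*Proof.* Let $D_\theta=q_\theta P_{2,\theta}^h\bigl(v_\theta(\sigma)-v_\theta(1^\infty)\bigr)$. Removing common prefixes by (3) gives

$$
\begin{aligned}
v(2^h\sigma)-v(2^h1^\infty)&=D_x+D_y,\\
v(2^h1\sigma)-v(2^h1^\infty)&=P_{1,x}D_x+cD_y.
\end{aligned}
$$

Since $P_{1,x}\ge P_{2,x}$, the policy $1^\infty$ maximizes every term of $v_x$ in (2), so $D_x\le0$. Since $P_{1,x}\ge c$, we get $P_{1,x}D_x\le cD_x$. The second line is therefore at most $c$ times the first, which is the claim. ∎

**Theorem 4.** *Either $2^\infty$ or one of the policies $2^h1^\infty$, $h\ge0$, is optimal.*

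*Proof.* By (4), $v(2^h1^\infty)\to v(2^\infty)$ as $h\to\infty$. Hence $v$ attains a maximum $g\le v^*$ on the listed policies. Every policy $\pi\ne2^\infty$ has the form $2^h1\sigma$, so Lemma 3 gives

$$
v(\pi)\le cv^*+(1-c)g.
$$

This also holds for $\pi=2^\infty$, since $v(2^\infty)\le g\le v^*$. Taking the supremum over $\pi$ yields $(1-c)v^*\le(1-c)g$. Thus $g=v^*$. ∎

### 4.2 Learning: The Regret Bound

For an integer $H\ge0$, let

$$
\Pi_H=\{1^h2^\infty,\ 2^h1^\infty:\ 0\le h\le H\}.
$$

This set has $2H+2$ elements, including $1^\infty$ and $2^\infty$. It is symmetric in the two categories, so the learner need not know the naming used in Section 4.1. We can now prove the main theorem of Ben-Porat et al., with explicit constants.

**Theorem 5.** *On every instance, Algorithm 1 with policy set $\Pi_H$ satisfies*

$$
\mathbb E[R_T]\le\frac{Te^{-\lambda H}}{\lambda}+17\tilde\tau\sqrt{(2H+2)\,T\ln T}.
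$$

*In particular, for $H=\lceil\ln T/(2\lambda)\rceil$,*

$$
\mathbb E[R_T]=O(\sqrt T\ln T),
$$

*with a constant depending only on $\epsilon$. On each fixed instance, the same rate holds for every choice of $H=\Theta(\ln T)$.*

*Proof.* Let $\delta_H=v^*-\max_{\pi\in\Pi_H}v(\pi)$. By Theorem 2,

$$
\mathbb E[R_T]\le T\delta_H+17\tilde\tau\sqrt{(2H+2)\,T\ln T}.
$$

The optimal policy from Theorem 4 either belongs to $\Pi_H$ or shares its first $H$ entries with $2^\infty\in\Pi_H$. So (4) gives $\delta_H\le e^{-\lambda H}/\lambda$. Whenever $H\ge\ln T/(2\lambda)$, this implies $T\delta_H\le\sqrt T/\lambda$.

For the last claim, the optimal policy of a fixed instance belongs to $\Pi_H$ for all large $H$, and then $\delta_H=0$. ∎

## 5 Conclusions and Discussion

The two-type regret bound rests on two facts. The deletion inequality makes a threshold policy optimal. The geometric tail (1) justifies both the truncation at $H$ and the confidence radii.

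The same proof covers some instances with two categories and more types. Suppose that some $c\in(0,1)$ satisfies

$$
(P_{1,\theta}-c)(P_{1,\theta}-P_{2,\theta})\ge0\quad\text{for every type }\theta.
$$

By (2), $D_\theta$ is nonpositive, zero or nonnegative according as $P_{1,\theta}-P_{2,\theta}$ is positive, zero or negative. Hence $P_{1,\theta}D_\theta\le cD_\theta$ for every $\theta$, and summing over types gives Lemma 3. No other step uses the number of types, so Theorems 4 and 5 hold for these instances too.

The argument does not settle the two questions that Ben-Porat et al. leave open. With three or more categories, the recommendations before the first 1 need not be constant. If a user may stay after a no-click, a policy is a tree rather than a sequence.

## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47: 235–256.

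Ben-Porat, O.; Cohen, L.; Leqi, L.; Lipton, Z. C.; and Mansour, Y. 2022. Modeling attrition in recommender systems with departing bandits. In *AAAI*, 6072–6079. arXiv:2203.13423.

Berry, D. A.; and Fristedt, B. 1983. Maximizing the length of a success run for many-armed bandits. *Stochastic Processes and their Applications* 15(3): 317–325.

Berry, D. A.; and Viscusi, W. K. 1981. Bernoulli two-armed bandits with geometric termination. *Stochastic Processes and their Applications* 11.

Jia, H.; Shi, C.; and Shen, S. 2021. Multi-armed bandit with sub-exponential rewards. *Operations Research Letters* 49(5): 728–733.

Keinan, G.; and Ben-Porat, O. 2025a. Modeling churn in recommender systems with aggregated preferences. arXiv:2502.18483.

Keinan, G.; and Ben-Porat, O. 2025b. Churn-aware recommendation planning under aggregated preference feedback. arXiv:2507.04513.

Slivkins, A. 2019. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12(1–2).

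## Appendix A. Planning: Locating the Switch

Ben-Porat et al. also describe the optimal policy for each matrix structure. These descriptions follow from Theorem 4 by one subtraction. Keep the naming of Section 4.1, and set $f(h)=v(2^h1^\infty)$ and $f(\infty)=v(2^\infty)$. Since $v_\theta(a1^\infty)=P_{a,\theta}/(1-P_{1,\theta})$, equation (3) gives

$$
f(h+1)-f(h)=P_{2,y}^h\,(\beta-\alpha r^h),
$$

where

$$
\alpha=q_x\frac{P_{1,x}-P_{2,x}}{1-P_{1,x}}\ge0,\qquad
\beta=q_y\frac{P_{2,y}-P_{1,y}}{1-P_{1,y}},\qquad
r=\frac{P_{2,x}}{P_{2,y}}.
$$

**Dominant row** ($P_{1,y}\ge P_{2,y}$). Here $\beta\le0$, so $f$ is nonincreasing and $1^\infty$ is optimal.

**Dominant column** ($P_{2,x}\ge P_{2,y}>P_{1,y}$). Here $r\ge1$, so $\beta-\alpha r^h$ is nonincreasing. The least $h$ with $\alpha r^h\ge\beta$ is optimal, with $h=\infty$ if there is none. When $\alpha,\beta>0$ and $r>1$, this is

$$
h=\max\{0,\lceil\ln(\beta/\alpha)/\ln r\rceil\}.
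$$

Otherwise it is $0$ or $\infty$. In Section 2.1, $\beta/\alpha=3/2$ and $r=4/3$, so $h=2$.

**Dominant diagonal** ($P_{2,y}>P_{1,y}$ and $P_{2,y}>P_{2,x}$). Here $r<1$, so $\beta-\alpha r^h$ is nondecreasing. Once $f$ increases, it keeps increasing. Hence $1^\infty$ or $2^\infty$ is optimal.

## Appendix B. UCB Policy: Proofs from Section 3

*Proof of Lemma 1.* Let $Z=\lambda V^\pi$. By (1), $\Pr[Z>z]\le e^{-z}$ for all $z\ge0$, so $\mathbb E Z^k\le k!$ for every $k\ge1$. For $|s|\le\frac12$, it follows that

$$
\mathbb E e^{sZ}\le1+s\,\mathbb EZ+\sum_{k\ge2}|s|^k\le1+s\,\mathbb EZ+2s^2\le e^{s\mathbb EZ+2s^2}.
$$

Take $s=\frac12\min\{1,u_n\}$. Then $2s^2\le u_n^2/2$ and $s\lambda\rho_n=4e\,u_n^2$. By Markov's inequality applied to $\exp\bigl(\pm s\lambda n(\bar V_n-v(\pi))\bigr)$, each of the two tails has probability at most

$$
\exp\bigl(n(2s^2-s\lambda\rho_n)\bigr)\le e^{-nu_n^2}=T^{-8}.\qquad∎
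$$

*Proof of Theorem 2.* Let $\Delta(\pi)=\max_{\pi'\in\Pi}v(\pi')-v(\pi)$. Each user is independent of the past, so the quantity to be bounded is $\mathbb E\sum_t\Delta(\pi_t)$. By (4) with $H=0$, we have $\Delta(\pi)\le1/\lambda\le\tilde\tau$. This proves the claim if $|\Pi|>T$, so assume $|\Pi|\le T$.

Draw $T$ independent returns for each policy in advance, and reveal the next one whenever that policy is run. Let $\mathcal E$ be the event that, for all $\pi\in\Pi$ and $n\le T$, the average of the first $n$ returns of $\pi$ is within $\rho_n$ of $v(\pi)$. By Lemma 1 and a union bound, $\Pr[\mathcal E^c]\le2T^{-6}$.

On $\mathcal E$, the largest index is always at least $\max_{\pi'\in\Pi}v(\pi')$. When $\pi$ is chosen for the $k$-th time, with $k\ge2$, its index is at most $v(\pi)+2\rho_{k-1}$. Therefore

$$
\Delta(\pi)\le\min\{\tilde\tau,\,2\rho_{k-1}\}\le2\tilde\tau u_{k-1}\le8\tilde\tau\sqrt{\ln T/k}.
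$$

The final bound also holds for $k=1$, because $\Delta(\pi)\le\tilde\tau$.

Let $n(\pi)$ be the total number of times $\pi$ is chosen. Using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality, on $\mathcal E$ we obtain

$$
\sum_{t=1}^T\Delta(\pi_t)\le16\tilde\tau\sqrt{\ln T}\sum_{\pi\in\Pi}\sqrt{n(\pi)}\le16\tilde\tau\sqrt{|\Pi|\,T\ln T}.
$$

The event $\mathcal E^c$ adds at most $T\tilde\tau\cdot2T^{-6}\le\tilde\tau\sqrt{|\Pi|\,T\ln T}$ to the expectation. ∎
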